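# Deterministic Backtracking Matches Best-Bound Search in Θ(n log n) Moves

Claude

*Autonomous unpublished manuscript*

*Implicit enumeration walks through the tree of a zero-one program one branch at a time. It needs little memory, but it may visit far more nodes than best-bound search. Suppose that the tree is binary, that bounds are learned only by visiting nodes, and that n nodes have bounds no greater than the optimum. We give a deterministic algorithm that finds and verifies the optimum in O(n log n) forward and backward moves while storing O(log n) partial solutions. We also prove that every deterministic algorithm needs Ω(n log n) moves on some trees, even with unlimited memory. For trees of depth m, with m ≤ n ≤ 2^{m/2} and unlimited memory, the worst-case cost is Θ(n log m). As a consequence, the heap selection problem of Karp, Saks and Wigderson has deterministic travel cost Θ(n log n). The best previous deterministic bound was n·exp(O(√log n)).*

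---

**A** TREE SEARCH for a zero-one minimization problem attaches a lower bound to every partial solution, and must decide in what order to examine the partial solutions. Let $n$ be the number of nodes whose bounds do not exceed the optimal value. The best-bound rule expands only these nodes, but it stores every open branch and jumps freely among them. Backtracking keeps one partial solution and changes it by one branching decision at a time, but its running time need bear no relation to $n$.

GLOVER [5] weighed these two designs in the fifth of his considerations on the multiphase-dual algorithm. He chose backtracking, and described the choice as a balance between memory and computation. This paper determines how much computation a deterministic method must give up in order to retain backtracking.

Earlier search rules fall into four groups: (i) those that keep all open branches, (ii) those that make one depth-first pass, (iii) those that repeat depth-first passes with numerical cutoffs, and (iv) those that obtain cutoffs by recursive selection.

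The first group includes the methods of LAND AND DOIG [9] and of LITTLE, MURTY, SWEENEY AND KAREL [10]. When jumps are free, FREDERICKSON [4] finds the $n$ lowest nodes in $O(n)$ time and space. If each jump must be made by undoing and redoing branching decisions, the best-bound rule can take $\Omega(n^2)$ moves. The second group includes the algorithms of BALAS [1] and Glover.

In the third group, the iterative deepening of KORF [8] can take $\Omega(n^2)$ moves. The method of HELMERT, LATTIMORE, LELIS, ORSEAU AND STURTEVANT [6] takes $O(n\log C^*)$ when the bounds are positive integers and $C^*$ is the optimum.

The fourth group has guarantees that depend on $n$ alone. It begins with KARP, SAKS AND WIGDERSON [7], who modeled the question as that of finding the $n$th smallest value in a heap by walking along its edges. Their deterministic algorithm makes $n\exp(O(\sqrt{\log n}))$ moves with $O(\log^{2.5}n)$ words of memory. BORST, DADUSH, HUIBERTS AND KASHAEV [2] gave a randomized algorithm with $O(n\log^3 n)$ expected moves and $O(\log n)$ words. They proved that exact selection with $s$ units of memory needs $\Omega(n\log n/\log s)$ moves, and asked whether any superlinear lower bound holds when memory is unrestricted.

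We show that the deterministic cost is $\Theta(n\log n)$. The algorithm uses only comparisons of bounds and has no recursion. The lower bound answers the question of reference 2 for deterministic algorithms, and for randomized algorithms against an adversary who builds the tree as it is explored.

Three restrictions should be kept in mind. First, our unit of storage is a partial solution, which in a very deep tree is longer than the machine word of references 2 and 7. Second, the lower bound concerns methods that learn about the problem only through the tree and pay for every edge traversed. Third, it does not apply to a randomized method on a tree fixed in advance.

## THE TREE AND ITS WORD

The *search tree* is rooted, may be infinite, and has at most two ordered children at each node. Each node $v$ has a *bound* $f(v)$, and bounds increase along every path from the root. We take them to be distinct. Ties can be broken by the lexicographic order of *addresses*, the address of a node being the sequence of branches that leads to it.

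Some leaves are *solutions*, and the bound of a solution is its objective value. The solution of least bound is *optimal*. Its *rank* is the number of nodes whose bounds do not exceed its own, and we assume that this number is finite.

The search begins at the root. A *move* takes it to a child or to the parent of its present node. On arriving at a node it learns the bound, the number of children, and whether the node is a solution. It is not told the rank of the optimal solution. Logarithms are to base 2, and $n\ge2$.

NOTE 1. It suffices to *visit* the optimal solution quickly. Whenever the number $N$ of moves made by a search reaches a power of two, interrupt it. Run a depth-first pass from the root that turns back at every node worse than the best solution seen. If the pass finishes within $N$ moves, optimality is proved. Otherwise return and resume the search. Each interruption costs $O(N)$ moves and a constant number of stored nodes. Once an optimal solution of rank $n$ has been seen, the pass needs at most $4n$ moves. Hence a visit within $M$ moves gives a verified optimum within $O(M+n)$ moves.

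Our algorithms maintain a finite set of *expanded* nodes, closed under taking ancestors. A *tip* is an unexpanded node that is the root or has an expanded parent. We describe this state by a *word*:

- The word of a tip $v$ is the single letter $v$.
- The word of an expanded node $v$ consists of an opening letter $(_v$, the words of its children in order, and a closing letter $)_v$.

The word of the search is the word of the root, followed by infinitely many blanks. Expanding a tip replaces one letter by at most four.

A *position* is a gap between letters or the beginning of the word. At a position, the search stands at the innermost node that has been opened and not closed, or at the root if there is none. Inspecting or passing a letter takes $O(1)$ moves.

A tip is *low* if its bound is smaller than that of every tip to its left. We shall expand only low tips. Because children have larger bounds than their parents, doing so preserves the following property.

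$$\text{An expanded node has a smaller bound than every tip before its closing letter.}\tag{1}$$

For the analysis, fix $n$ and call the $n$ nodes of least bound *good* and the others *bad*. Let $W^*$ be the word in which exactly the good nodes are expanded. It has at most $3n+1$ letters. For a good node $v$, let $\pi(v)\le 3n$ be the number of letters before $(_v$ in $W^*$. Until every good node is expanded there is a good tip, and we write $P$ for the leftmost one.

**LEMMA.** *Suppose that (1) holds and that a good tip exists.*

*(i) The tip $P$ is low, and every low tip to its right is good.*

*(ii) Every nonblank letter to the right of $P$ is a good tip or a letter of $W^*$.*

*(iii) Every letter of $W^*$ before $(_P$ appears in the current word before $P$, except that a tip of $W^*$ may appear as the opening letter of the same node.*

Proofs of the lemma and of the theorems are collected in the appendix.

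## THE SWEEP ALGORITHM

The algorithm keeps two positions, the *anchor* and the *cursor*. Initially the root is the only tip and the anchor is at the beginning of the word. Let $r(\tau)$ be four times the largest power of two dividing $\tau$. This gives the sequence

$$4,\ 8,\ 4,\ 16,\ 4,\ 8,\ 4,\ 32,\ \ldots$$

**Method A.** Perform cycles $\tau=1,2,\ldots$ for as long as any tip remains. Cycle $\tau$ has *reach* $R=r(\tau)$ and consists of two parts.

1. *Sweep.* Put the cursor at the anchor. Repeat the following step until the cursor is at least $R$ letters ahead of the anchor and some tip lies to the left of the anchor.
   - If the letter after the cursor is a low tip, expand it and advance the anchor four letters. If the anchor overtakes the cursor, move the cursor up to it.
   - Otherwise advance the cursor one letter.
2. *Retreat.* Move the anchor back one letter.

**THEOREM 1.** *For every search tree and every $n$, Method A expands the $n$ nodes of least bound within its first $7n$ expansions and within $O(n\log n)$ moves. With Note 1, it finds and verifies an optimal solution of rank $n$ in $O(n\log n)$ moves.*

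NOTE 2. The algorithm never knows which tip is $P$. If the anchor is to the right of $P$, every expansion is good. If it is to the left, every bad expansion brings it closer to $P$, since the word gains at most three letters while the anchor advances four. Retreats increase the distance again. But any $s$ consecutive cycles include a sweep of reach greater than $2s$, and this sweep pushes $P$ to the right. Thus bad work can be charged to the progress of $P$.

NOTE 3. The sequence of reaches is a close relative of the restart schedule of LUBY, SINCLAIR AND ZUCKERMAN [11]. It spends about the same number of moves at each scale, which accounts for the logarithm.

### Example

Name each node by its bound. Let the root 0 carry the two paths $1,3,5,\ldots$ and $2,4,6,\ldots$. The best-bound rule alternates between them and makes $\Theta(n^2)$ moves. Table I shows the first four sweeps of Method A that expand a node, with a dot marking the anchor.

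**TABLE I**

| Cycle | Reach | Expanded | Word after the sweep |
|---|---|---|---|
| 1 | 4 | 0 | (₀ 1 2 ) • |
| 4 | 16 | 1 | (₀ (₁ 3 ) 2 • ) |
| 5 | 4 | 2 | (₀ (₁ 3 ) (₂ 4 ) ) • |
| 11 | 4 | 3, 4 | (₀ (₁ (₃ 5 ) ) (₂ (₄ 6 ) • ) ) |

In cycles 8 to 10 the cursor passes tip 4 without expanding it, because tip 3 lies to its left.

## A VERSION WITH LOGARITHMIC MEMORY

A *record* consists of a constant number of addresses, bounds, and integers of $O(\log n)$ bits. The part of the word to the right of the anchor turns out to need only $O(\log n)$ records. The part to the left may need many more, so we allow the algorithm to forget some of it.

The letters to the left of the anchor are divided into consecutive *zones*. A zone has a *length* $z$, an integer *credit*, and a *floor*. The floor is the least bound of a tip in the zone or to its left, and is $\infty$ if there is no such tip.

**Method B.** Proceed as in Method A, with the following changes.

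1. *Zones.* Each letter passed by the advancing anchor becomes a zone of length 1 and credit 0. Whenever two adjacent zones have total length at most $1/100$ of the number of letters between them and the anchor, merge them, adding their lengths and credits.

2. *Retreat.* If the last zone has length 1, remove it and move the anchor back one letter. Otherwise add 1 to its credit, and reopen it if the credit has reached $4z$.

3. *Reopening.* Let the zone have length $z$ and floor $t$. Repeatedly expand its leftmost low tip, until it contains none or $z$ expansions have been made. If $z$ have been made, *contract* every node of bound greater than $t$ whose opening letter lies in the zone after that of the last node expanded. To contract a node is to remove it and its descendants from the expanded set. Finally, move the anchor to the left end of the zone and remove the zone from the list.

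4. *Reach.* The positive integers are allotted to the cycles in order. A cycle that immediately follows the reopening of a zone of length $z$ receives $4z$ integers, and every other cycle receives one. The reach of a cycle is the largest $r(\tau)$ among its integers.

**THEOREM 2.** *With Note 1, Method B finds and verifies an optimal solution of rank $n$ in $O(n\log n)$ moves, storing $O(\log n)$ records at any time.*

NOTE 4. The merging rule is of the kind used in the exponential histograms of DATAR, GIONIS, INDYK AND MOTWANI [3]. The reopening rule makes the forgetting affordable. It contracts at most $z$ nodes, and only after expanding $z$ others. To the right of $P$ these new expansions are all good. To the left of $P$ the contracted nodes are all bad. Progress can therefore be lost only in the zone that contains $P$.

## THE LOWER BOUND AND THE EFFECT OF DEPTH

A zero-one program in $m$ variables has a tree of depth at most $m$. When memory is unrestricted, the cost depends on the smaller of $m$ and $n$.

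**THEOREM 3.** *For trees of depth at most a given $m\ge2$, there is a deterministic algorithm with unrestricted memory that finds and verifies an optimal solution of rank $n$ in $O(n\log\min(n,m))$ moves.*

**THEOREM 4.** *There are constants $c>0$ and $\mu_0$ with the following property. Let $\min(n,m)\ge\mu_0$ and $n\le2^{m/2}$. For every deterministic algorithm, whatever its memory, there is a finite search tree of depth at most $m$ whose optimal solution has rank at most $n$ and is not visited in fewer than $cn\log\min(n,m)$ moves.*

Theorem 4 allows the algorithm to know $n$ and to compute with the numerical values of the bounds. It shows that Theorem 3 is best possible in the stated range. Taking $m=n$, it also shows that Theorems 1 and 2 are best possible as functions of $n$ alone. We do not know whether the bound of Theorem 3 can be attained with the memory of Theorem 2.

NOTE 5. The proof uses forks with two long arms. An algorithm that changes arms often pays for the travel. One that stays long in an arm finds that all the nodes created during the stay are worse than the optimum. This is the balance familiar from the choice of a checkpoint interval [12]. Here it is repeated inside each arm. Multiplying the length of the arms by four adds $1/4$ to the number of moves that must be paid for each useful node.

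## EXTENSION TO SELECTION IN A HEAP

In the problem of references 2 and 7, the tree is an infinite complete binary tree and has no solutions. The algorithm is given $n$ and must report the $n$th smallest bound.

**THEOREM 5.** *With unrestricted memory, deterministic selection of the $n$th smallest bound has worst-case cost $\Theta(n\log n)$ moves. The same holds for randomized algorithms that are always correct, against an adversary who may choose the bounds as the tree is explored.*

## APPENDIX

### Proofs of Theorems

**Proof of the Lemma.** All tips to the left of $P$ are bad, so $P$ is low. A low tip to its right has a bound below $f(P)$ and is therefore good. This proves (i).

By (1), every opening or closing letter to the right of $P$ belongs to a good node. A tip to the right of $P$ has a parent that closes there, so the parent is good. If the tip is bad, it is therefore a tip of $W^*$. This proves (ii).

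If a good node preceding $P$ in depth-first order were unexpanded, then it or one of its ancestors would be a good tip before $P$. So all such nodes are expanded, and their children are present in the word. This proves (iii). ∎

**Proof of Theorem 1.** *Moves.* The cursor passes a low tip only when it is overtaken by the anchor. Hence no low tip ever lies between the anchor and the cursor. The leftmost tip of the word is low. So if a sweep starts with no tip to the left of the anchor, the cursor and anchor coincide when the anchor first passes one. It follows that every completed sweep ends with the cursor exactly $R$ letters ahead.

A completed sweep with $e$ expansions thus advances the cursor $R+4e$ letters. Returning to the anchor and retreating takes $R+1$ more.

Consider a part of the run, from its start, with $E\ge2$ expansions. The word has at most $3E+1$ nonblank letters, so an unfinished sweep costs $O(R+E)$. The anchor has advanced $4E$ letters in all, so there have been at most $4E$ retreats. Since

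$$\sum_{\tau\le T}r(\tau)\le4T(1+\log T),\tag{2}$$

this part of the run takes $O(E\log E)$ moves.

*Expansions.* Consider the run while a good tip remains. Let $\delta$ be the number of letters before $P$ minus the number before the anchor. An *episode* is a maximal period during which $\delta\ge0$, that is, during which $P$ is to the right of the anchor. Outside the episodes every expansion is good, by part (i) of the lemma.

An episode begins with $\delta=0$, either at the start of the run or as the result of a retreat. During an episode the cursor does not pass $P$, because $P$ is low. The value of $\delta$ changes in three ways.

- A bad expansion takes place between the anchor and $P$. It requires $\delta\ge1$ and reduces $\delta$ by at least $4-3=1$.
- Suppose that $P$ is expanded and $P'$ becomes the leftmost good tip. By part (ii) of the lemma, the letters from $(_P$ up to $P'$ are letters of $W^*$. So $\delta$ increases by at most $\pi(P')-\pi(P)$.
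- A retreat increases $\delta$ by 1.

Suppose that $s$ retreats are begun during an episode and that $\pi(P)$ increases by $p$ during it. Then $\delta\le s+p$ throughout the episode, and it contains at most $s+p$ bad expansions.

Each of the $s$ retreats follows a sweep that lies wholly in the episode. Among $s\ge1$ consecutive integers, one is divisible by a power of two greater than $s/2$. So one of these sweeps has reach $R>2s$. At its end the cursor is $R$ letters ahead of the anchor and has not passed $P$. Therefore

$$2s\le s+p.\tag{3}$$

This also holds when $s=0$. Thus $s\le p$, and the episode has at most $2p$ bad expansions.

The quantity $\pi(P)$ never decreases and is at most $3n$. Hence there are at most $6n$ bad expansions before the last of the $n$ good ones. ∎

**Proof of Theorem 2.** *Property (1).* Only contraction needs to be checked. Let a zone with floor $t$ be reopened, and let $w$ be contracted. The expansions in a reopening proceed from left to right, so $w$ was expanded before the reopening began. As $f(w)>t$, property (1) shows that $w$ closes inside the zone. Thus contraction changes nothing outside the zone, and it removes at most $z$ expanded nodes.

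Suppose that $w$ becomes a tip, and let $v$ be an expanded node that closes after $w$. Then $v$ is an ancestor of $w$, or opens later in the zone and has escaped contraction, or opens beyond the zone. In the last two cases $f(v)<t$. In every case $f(v)<f(w)$, so (1) is preserved.

After reopening, the zone has at most $z+3z=4z$ letters.

*Expansions.* Regard a reopening as a single step, and consider any initial part of the run throughout which a good tip remains. Let $E$ count the expansions made in sweeps. Call a reopening *critical* if its zone contains $P$, and let $Z$ be the total length of the zones critically reopened.

When such a zone was formed by its last merger, at least $100z$ letters lay between it and the anchor. The anchor passed these letters after it last passed $P$ and before the reopening. These periods are disjoint for different critical reopenings, and the anchor passes $4E$ letters in all. Hence

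$$Z\le E/25.\tag{4}$$

There are three kinds of reopening.

- If the zone lies to the right of $P$, its expansions are all good. Contraction removes at most $z$ nodes and occurs only after $z$ expansions. So the number of good expanded nodes does not fall, and $P$ is unchanged.
- If the zone lies to the left of $P$, its floor exceeds every good bound. Only bad nodes are expanded or contracted, and $P$ is unchanged.
- A critical reopening contracts at most $z$ good nodes. If it moves $P$ to the left, the new $P$ had its opening letter in the zone. By part (iii) of the lemma, $\pi(P)$ falls by at most $z$.

It follows that the sweeps make at most $n+Z$ good expansions. It also follows that the increases of $\pi(P)$ sum to at most $3n+Z$.

Define $\delta$ and episodes as before. An episode now begins either with $\delta=0$ or with a critical reopening. In the second case its initial $\delta$ is at most $4z$, plus the number of letters between the zone and the new $P$ if that tip lies beyond the zone. By part (ii) of the lemma, this last number is at most the increase of $\pi(P)$ in the reopening. Hence the initial values of $\delta$, together with its increases from expansions of $P$ in sweeps, sum over all episodes to at most

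$$Q=4Z+(3n+Z).$$

Let $S$ be the number of retreats begun during episodes, and let $J$ be the total increase of $\delta$ that they cause. We claim that $J\le S$.

Removing a zone of length 1 contributes 1 to $J$. A reopening begun during an episode contributes at most $4z$, which is the credit of its zone. That zone has no good tip in it or to its left. Each unit of its credit was supplied by a retreat made when the zone, or a zone later merged into it, was the last one. The letters then to the left of the anchor have not changed since. So that retreat was also begun during an episode. No retreat is counted twice, and the claim follows.

Any $s$ consecutive cycles are allotted at least $s$ consecutive integers. The argument for (3) therefore applies to each episode, and summing gives $2S\le Q+J$. Thus $J\le S\le Q$, and the sweeps make at most $Q+J\le2Q$ bad expansions. By (4),

$$E\le(n+Z)+2(3n+5Z)\le7n+\tfrac{11}{25}E.$$

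Hence $E\le13n$.

*Moves.* The lengths of the removed and the remaining zones sum to $4E$, and no zone has credit greater than four times its length. So there are at most $16E$ retreats, and at most $32E+1$ integers are allotted. By (2), the sweeps cost $O(n\log n)$. A reopening costs $O(z)$, so the reopenings cost $O(n)$ in all and add $O(n)$ letters. Every good node has therefore been visited within $O(n\log n)$ moves. It remains to show that these costs can be met without storing the word.

*Storage on the left.* For each zone, store its length, credit, floor and left end. A position is specified by the address of the node at which the search stands, the number of its children already passed, and the number of blanks passed.

When no merger is possible, the total length counted leftward from the anchor grows by a factor of at least $1.01$ with every two zones. So there are $O(\log n)$ zones.

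*Storage on the right.* Divide the word to the right of the anchor into *segments*. For each, store its length and a *level*, such that a node whose first letter lies in the segment is expanded exactly when its bound is below the level. This information suffices to read the word from left to right. The initial segment is the root, with level $-\infty$.

When a sweep expands a tip, the new opening letter is passed at once. The other new letters may remain in the same segment, since the children have bounds above its level.

Let $u$ be the least bound of a tip to the left of the anchor. The tip after the cursor is low exactly when its bound is below $u$. Consider the letters swept since the cursor was last placed at the anchor. The tips among them have bounds above $u$. By (1), the expanded nodes having a letter among them have bounds below $u$. So these letters can be read in either direction. At the end of the sweep, those ahead of the anchor become one segment of level $u$.

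The zones for letters passed by the anchor need not be recorded at once. When the anchor overtakes the cursor, or the sweep ends, the search walks back to the last recorded position and enters the new zones in order. This adds $O(1)$ moves for each letter passed by the anchor.

A removed zone of length 1 becomes a segment whose level is its floor. To reopen a longer zone, go to its stored left end, which is at most $z$ moves away. Let $u'$ be the floor of the preceding zone, or $\infty$ if there is none. Walk to the right, entering exactly those nodes whose bounds are below $u'$. The old expanded nodes are among them, by (1), so this walk carries out the prescribed expansions.

The walk cannot tell an old expanded node from a new one, and so it cannot count the $z$ expansions directly. We implement the stopping rule by counting the nodes entered, and stopping at the right end of the zone or at the $2z$th entry. At most $z$ of the entries are old nodes. A walk stopped by the count has therefore made at least $z$ expansions, which is all that the argument about contraction used.

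The bound of $4z$ on the new length must be adjusted for this implementation. Up to $2z$ expansions may be made, so the new length is at most $7z$. Accordingly, the implemented method uses $7z$ in place of $4z$ for the credit and the allotment in rules 2 and 4. The counting above then gives $Q=3n+8Z$ and

$$E\le7n+17Z\le7n+\tfrac{17}{25}E,$$

so that $E\le22n$. At most $56E+1$ integers are allotted, and the bound on moves is unchanged in order.

The part of the zone that was walked becomes a segment of level $u'$. Any remainder becomes a segment of level $t$, which effects the contraction. The length of the remainder is found by walking it. The reopening takes $O(z)$ moves.

*Number of segments.* The distance from the anchor to a segment boundary does not increase during a sweep. So a sweep of reach $R$ absorbs every boundary that was within distance $R$ when it began. A retreat increases distances by at most the number of integers allotted to the next cycle, and it creates at most two boundaries, both within that distance. A cycle of reach $4\cdot2^j$ has fewer than $2^{j+1}$ integers, so it absorbs these new boundaries.

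Now consider the boundary left at the end of a sweep. Let $4\cdot2^j$ be the first later reach that is larger than the reach of this sweep. The integers allotted after this sweep, up to and including that later cycle, contain no multiple of $2^{j+1}$. When the later sweep starts, the boundary is therefore at distance less than $2\cdot2^j+2^{j+1}=4\cdot2^j$, and it is absorbed.

Between two cycles of equal reach there is one of greater reach. Hence the surviving boundaries come from cycles of distinct reaches, and there are $O(\log n)$ of them.

Finally, the numbers of zones and segments are logarithmic in the number of moves made so far. The storage bound therefore continues to hold until the test of Note 1 stops the search. ∎

**Proof of Theorem 3.** First run Method A for $7m$ expansions. By Theorem 1 and Note 1, this settles the case $n\le m$, and it costs $O(m\log m)$ otherwise.

Then start afresh, keeping the word divided into *pieces* of at most $m$ letters. An *operation* chooses the piece that contains the tip of least bound. The nodes at which the search stands while reading this piece form a connected set of at most $m+1$ nodes. Attach to this set the full subtrees of the tips in the piece, and treat the connecting nodes as lower than all the others. For the initial piece, simply take the whole tree.

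Run Method A on this auxiliary tree for $7(2m+1)$ expansions. By Theorem 1, this identifies the $m$ lowest nodes in the subtrees of the tips, or all their nodes if there are fewer than $m$. Expand exactly these nodes in the main word. The piece now has at most $4m$ letters, and we cut it into at most four pieces. Including the journey to the piece, the operation takes $O(m\log m)$ moves.

While a good tip remains, every chosen piece contains one. An operation can leave a good tip in one of its new pieces only if it has expanded $m$ nodes, all of them good. There are at most $n/m$ such operations. Hence at most $1+4n/m$ operations are performed before all good nodes are expanded. For $n>m$ the total cost is $O(n\log m)$. ∎

**Proof of Theorem 4.** We construct the tree while the algorithm runs.

*Bounds.* Every node created is either *kept* or *discarded*. All bounds lie in $(0,1)$. The bounds of the kept nodes increase in order of creation and are smaller than those of all discarded nodes. A new node is kept, and receives a bound above all kept bounds and below all discarded ones. We shall only discard a set consisting of all kept nodes created since some moment. This preserves the stated order without changing any bound.

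Certain kept, unvisited nodes are *live*. When the search first reaches a live node, that node receives one or two live children. A node that loses its live status without being visited becomes a leaf that is not a solution.

*Chains and forks.* Put

$$C_j=1+j/4,\qquad \Delta_j=C_j4^j.$$

A *chain of order 0* at a live node is a path that grows by one node whenever its end is visited.

For $j\ge1$, a *fork of order $j$* at a live node $v$ has two arms. Each arm begins with a path of $d=4^{j-1}$ nodes below $v$, created as the search proceeds. The last node of this path is the root of a chain of order $j-1$.

A *stay* begins with a move from $v$ into an arm and ends with the next return to $v$. If a stay lasts $\Delta_j$ moves without ending, the fork *closes*, as follows.

1. All nodes created during the stay are discarded.
2. One live node of the other arm is named the *exit*.
3. All other nodes below $v$ cease to be live, and the forks and chains inside the arms are abandoned.

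If several forks reach their limits on the same move, the outermost one closes.

A *chain of order $j\ge1$* is a succession of forks of order $j$, each placed at the exit of the one before.

A visit to a live node produces a live child, and a closing leaves a live node inside the closed fork. Thus every chain contains a live node, and so does each arm of an open fork whose root has been visited. In particular, an exit can always be chosen.

*The cost of a chain.* For a chain of order $j$, let $K$ be the number of kept nodes strictly below its root. Let $T$ be the number of moves made on edges below its root. We claim that, whenever the search is not strictly below the root,

$$K\le4^j+T/C_j.\tag{5}$$

For $j=0$, every node created after the first requires a move, so (5) holds.

Let $j\ge1$, and consider an open fork of order $j$ at a moment when no stay is in progress. Let $T_0$ be the total length of its stays. Each stay has at most $\Delta_j$ moves. If it includes a move inside the chain of an arm, it also includes at least $d$ moves on the path leading to that chain. The number of moves inside the two chains is therefore at most

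$$\Bigl(1-\frac d{\Delta_j}\Bigr)T_0=\frac{j+3}{j+4}\,T_0=\frac{C_{j-1}}{C_j}\,T_0.$$

Apply (5) to these two chains. The number of kept nodes strictly below the root of the fork is at most

$$2d+2\cdot4^{j-1}+T_0/C_j=4^j+T_0/C_j.\tag{6}$$

If the next stay closes the fork, it adds $\Delta_j=C_j4^j$ moves and no kept nodes. So the number of kept nodes created by a closed fork is at most $1/C_j$ times the number of moves in its stays. The stays of successive forks are disjoint in time. Adding over the closed forks, and using (6) for the last fork, proves (5).

This argument requires only that no stay of the last fork be in progress. A stay creates at most $2\Delta_j$ nodes. Hence, for $j\ge1$, at every moment

$$K\le3\Delta_j+T/C_j.\tag{7}$$

*The whole tree.* Let $\mu=\min(n,m)$ be large, and put

$$h=\lfloor\mu/4\rfloor,\qquad q=\lfloor n/(h+3)\rfloor.$$

Then $qh\ge n/2$. Let $j$ be the largest integer with $6\Delta_j\le h$. Then $j\ge1$ and $C_j=\Omega(\log\mu)$.

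Begin with a binary tree of kept nodes having $q$ leaves, $2q-1$ nodes and depth $\lceil\log q\rceil$. Place a chain of order $j$ at each leaf. The chains do not interfere with one another, since all nodes created during a stay lie in the fork concerned.

As soon as a chain has $K\ge h$, *retire* it by making all its live nodes leaves and abandoning its forks. This test is made after children are created and before any fork closes. Thus $K\le h+1$ in every chain at all times.

The number of kept nodes is always at most $2q-1+q(h+1)<n$. The ancestors of a newly created node are all kept, so the depth never exceeds $\lceil\log q\rceil+h+1\le m$.

By (7), a chain cannot be retired until $C_jh/2$ moves have been made in it. So if the algorithm has made fewer than $qC_jh/2$ moves, some chain still has a live node. Make this node the only solution, and make all other live nodes leaves. The resulting tree agrees with everything the algorithm has seen. Its solution is unvisited and has rank less than $n$, because only kept nodes have smaller bounds. Finally,

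$$qC_jh/2\ge C_jn/4=\Omega(n\log\mu).\qquad∎$$

**Proof of Theorem 5.** For the upper bound, run Method A for $7n$ expansions and report the $n$th smallest bound seen.

For the lower bound, use the preceding construction with $m=n$. Supply every missing child with an infinite complete subtree whose bounds exceed 1. Moves in these subtrees create no kept nodes, so (5)–(7) remain valid.

Suppose that the algorithm reports a value after fewer than $C_jn/4$ moves. There is still an unvisited live node $v$ of rank less than $n$. Give $v$ a path of $n$ descendants whose bounds lie just above $f(v)$, below every larger bound assigned so far, and differ from the reported value. Complete the rest of the tree with bounds above 1. The $n$th smallest bound is then on this path, so the report is wrong.

The construction responds only to the moves actually made. It therefore applies to every run of a randomized algorithm against an adaptive adversary. ∎

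## REFERENCES

1. BALAS, E., "An Additive Algorithm for Solving Linear Programs with Zero-One Variables," *Opns. Res.* **13** (1965).
2. BORST, S., DADUSH, D., HUIBERTS, S., AND KASHAEV, D., "A Nearly Optimal Randomized Algorithm for Explorable Heap Selection," *Proc. IPCO*, 2023; arXiv:2210.05982.
3. DATAR, M., GIONIS, A., INDYK, P., AND MOTWANI, R., "Maintaining Stream Statistics over Sliding Windows," *SIAM J. Comput.* **31**, 1794–1813 (2002).
4. FREDERICKSON, G. N., "An Optimal Algorithm for Selection in a Min-Heap," *Information and Computation* **104**, 197–214 (1993).
5. GLOVER, F., "A Multiphase-Dual Algorithm for the Zero-One Integer Programming Problem," *Opns. Res.* **13**, 879–919 (1965).
6. HELMERT, M., LATTIMORE, T., LELIS, L. H. S., ORSEAU, L., AND STURTEVANT, N. R., "Iterative Budgeted Exponential Search," *Proc. IJCAI*, 2019; arXiv:1907.13062.
7. KARP, R. M., SAKS, M., AND WIGDERSON, A., "On a Search Problem Related to Branch-and-Bound Procedures," *Proc. 27th FOCS*, 19–28 (1986).
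8. KORF, R. E., "Depth-First Iterative-Deepening: An Optimal Admissible Tree Search," *Artificial Intelligence* **27**, 97–109 (1985).
9. LAND, A. H., AND DOIG, A. G., "An Automatic Method of Solving Discrete Programming Problems," *Econometrica* **28**, 497–520 (1960).
10. LITTLE, J. D. C., MURTY, K. G., SWEENEY, D. W., AND KAREL, C., "An Algorithm for the Traveling Salesman Problem," *Opns. Res.* **11**, 972–989 (1963).
11. LUBY, M., SINCLAIR, A., AND ZUCKERMAN, D., "Optimal Speedup of Las Vegas Algorithms," *Information Processing Letters* **47**, 173–180 (1993).
12. YOUNG, J. W., "A First Order Approximation to the Optimum Checkpoint Interval," *Comm. ACM* **17**, 530–531 (1974).
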